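# Realizable Sets of Countermodels for Countable Theories in Answer-Set Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform equivalence of infinite theories, and more generally relativized hyperequivalence, is captured by certain sets of countermodels in the logic of Here-and-There (Fink 2010). We ask which sets arise in this way. For propositional theories over a countable signature, and for every choice of head and body alphabet, we give necessary and sufficient conditions. For uniform equivalence they require that the set is upward closed and $G_\delta$, that its total members form a closed set, and that each single fact is redundant near each member. One more condition characterizes the sets realized by disjunctive programs if the body alphabet is contained in the head alphabet, and by normal programs if it is empty. We also show that, over a countably infinite signature, $k+1$ auxiliary atoms express more than $k$ under the addition of facts. Finally, we exhibit two finite function-free programs that have the same total and maximal non-total models over every universe, yet are separated by infinite sets of facts. Together with a third program, they refute Theorem 10 of (Fink 2010).

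**Keywords:** answer-set programming, uniform equivalence, relativized equivalence, realizability, infinite theories.

## 1 Introduction

In Answer-Set Programming (ASP), a problem is described by a logic program or a propositional theory, and its solutions are the answer sets (Gelfond and Lifschitz 1991). Two theories with the same answer sets may behave differently once something is added to both. Strong equivalence (Lifschitz et al. 2001) therefore demands agreement under all additions, and uniform equivalence (Pearce and Valverde 2004; Eiter et al. 2007) under all additions of facts. Relativized hyperequivalence (Woltran 2008) restricts the heads and bodies of added rules to alphabets $A^+$ and $A^-$.

These notions are studied in the logic of Here-and-There (HT). Finite theories are uniformly equivalent iff they have the same *UE-models*, that is, the same total and maximal non-total HT-models. Eiter et al. (2007) showed that this fails for infinite programs, and that no other selection of HT-models works. Fink (2010) overcame the difficulty by passing to countermodels. For each pair of alphabets, he assigns to every theory a set of total models and countermodels, and proves that two theories are equivalent iff their sets agree.

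This says when two theories belong to the same class, but not what the classes are. In this article we ask:

> *Which sets of HT-interpretations are assigned to some theory?*

For uniform equivalence, this asks which assignments of answer sets to sets of facts can be implemented without auxiliary atoms. Over a finite signature the only constraint is an obvious monotonicity. Over the atoms $a_0,a_1,\ldots$ there are others. Some theory has the set of all atoms as an answer set exactly when infinitely many facts are added. No theory has this answer set exactly when the added facts are infinitely many *or include $a_0$*.

Our contributions are the following.

- We answer the question for countable propositional signatures and all alphabets $A^+$ and $A^-$ (Theorem 1). Two constraints imposed by compactness turn out to be the only ones, apart from monotonicity and membership in the Borel class $G_\delta$.
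- We determine the sets realized by disjunctive programs when $A^-\subseteq A^+$, and by normal programs when $A^-=\emptyset$ (Theorem 3). This also characterizes the families of generating sets of countably infinite algebras.
- We show that, over a countably infinite signature, finitely many auxiliary atoms give a strict hierarchy of behaviours under the addition of facts (Theorem 2). Over finite signatures such atoms can always be forgotten (Gonçalves et al. 2019).
- We determine the behaviours of theories without maximal non-total models (Corollary 2). Those with a single possible answer set are reproduced by one fixed finite function-free program, using auxiliary constants and a suitable infinite set of facts (Theorem 4). Thus grounding does create the infinite chains that defeat UE-models, contrary to a claim in (Fink 2010).

Section 2 provides the background. Section 3 treats propositional theories, Section 4 propositional programs, and Section 5 non-ground programs. Section 6 discusses related work and open problems.

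## 2 Preliminaries

Unless stated otherwise, the signature is $\mathcal L=\{a_0,a_1,\ldots\}$, and $\mathcal L_n=\{a_i\mid i<n\}$. Formulas are finite, while theories and programs may be infinite.

### 2.1 Here-and-There and Logic Programs

An *HT-interpretation* is a pair $(X,Y)$ with $X\subseteq Y\subseteq\mathcal L$. We call $X$ its here-part and $Y$ its there-part, and call it *total* if $X=Y$. It satisfies an atom $a$ if $a\in X$, never satisfies $\bot$, and treats $\wedge$ and $\vee$ as usual. It satisfies $\phi\to\psi$ if $Y$ does so classically and $(X,Y)\models\phi$ implies $(X,Y)\models\psi$. We write $\neg\phi$ for $\phi\to\bot$. A set $Y$ is an *answer set* of $\Gamma$ if $(Y,Y)$ is the only HT-model of $\Gamma$ with there-part $Y$.

A *disjunctive program* consists of rules
$$h_1\vee\dots\vee h_k\leftarrow b_1,\dots,b_m,\neg c_1,\dots,\neg c_l,$$
read as implications. It is *normal* if $k\le1$ in every rule. Rules with $k=0$ are *constraints*. Enlarging the there-part can only remove rules from the reduct, so every disjunctive program $\Pi$ satisfies:
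$$\text{if } (Z,Y')\models\Pi,\ Y'\subseteq Y \text{ and } Y\models\Pi,\text{ then }(Z,Y)\models\Pi.\tag{1}$$

### 2.2 Notions of Equivalence

Fix $A^+,A^-\subseteq\mathcal L$, and write $X_+=X\cap A^+$ and $X_-=X\cap A^-$.

**Definition 1.** For HT-interpretations with the same there-part, let $(X,Y)\preceq(Z,Y)$ if

- (a) $Z_+=Y_+$, or
- (b) $X_+\subseteq Z_+$ and $Z_-\subseteq X_-$.

The *characteristic set* $S(\Gamma)$ of a theory $\Gamma$ consists of all $(X,Y)$ such that $Y\models\Gamma$ and $\Gamma$ has no non-total HT-model $(Z,Y)\succeq(X,Y)$. A set $S$ is *realized* by $\Gamma$ if $S=S(\Gamma)$.

The relation $\preceq$ is a preorder, and $(X,Y)\preceq(Y,Y)$ always holds. In Fink's terms, $(X,Y)\in S(\Gamma)$ says that $(Y,Y)$ is $A^+$-total and $(X,Y)$ is $A^+$-closed. His set $E^{A^+}_{A^-}(\Gamma)$ results from $S(\Gamma)$ by intersecting all here-parts with $A^+\cup A^-$, which loses no information. By Theorem 4 of (Fink 2010), two theories are relativized hyperequivalent iff their characteristic sets are equal. There are three prominent cases.

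- *Answer-set equivalence*, $A^+=A^-=\emptyset$. Here $(X,Y)\in S(\Gamma)$ iff $Y$ is an answer set of $\Gamma$.
- *Uniform equivalence*, $A^+=\mathcal L$ and $A^-=\emptyset$. Here $\preceq$ is inclusion of here-parts, and $(X,Y)\in S(\Gamma)$ iff $Y$ is an answer set of $\Gamma\cup X$. This is Fink's set $C_u(\Gamma)$ of there-closed countermodels.
- *Strong equivalence*, $A^+=A^-=\mathcal L$. Here $S(\Gamma)$ is his set $E_s(\Gamma)$ of equivalence interpretations.

### 2.3 The Space of HT-Interpretations

An HT-interpretation gives each atom one of three values. We equip the set $\mathcal H$ of all HT-interpretations with the product topology, and likewise the set of subsets of $\mathcal L$. Thus a sequence converges iff the value of each atom is eventually constant. Both spaces are compact and metrizable, and every open set is an increasing union of a sequence of clopen sets. A set is $G_\delta$ if it is a countable intersection of open sets. An overline denotes closure. The relation $\preceq$ is a closed subset of $\mathcal H^2$.

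**Lemma 1.** A set $M\subseteq\mathcal H$ is the set of HT-models of a theory iff it is closed and $(X,Y)\in M$ implies $(Y,Y)\in M$.

*Proof.* The only-if direction holds because formulas are finite and HT-satisfaction persists to the there-world. For the if direction, Cabalar and Ferraris (2007) proved the statement for finite signatures. So the restriction of $M$ to $\mathcal L_n$ is the set of HT-models of a theory $\Gamma_n$ over $\mathcal L_n$. As $M$ is closed, it is the set of HT-models of $\bigcup_n\Gamma_n$. ∎

## 3 Realizability by Propositional Theories

Over a finite signature, any $\preceq$-upward closed set $S$ is realizable. Take as models the total members of $S$, together with all non-members that have the same there-part as one of them. The following example shows why this does not carry over. For a family $\mathcal G$ of subsets of $\mathcal L$, put $S_{\mathcal G}=\{(X,\mathcal L)\mid X\in\mathcal G\}$.

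**Example 1** (Eiter et al. 2007). Consider uniform equivalence and $\Gamma=\{\neg a_i\to a_i,\ a_{i+1}\to a_i\mid i\ge0\}$. Its non-total HT-models are the pairs $(\mathcal L_n,\mathcal L)$. Hence it realizes $S_{\mathcal G}$, where $\mathcal G$ is the family of infinite sets. We could not have taken all finite sets as here-parts of models, because their closure contains every set. Nor are there maximal finite sets to take instead.

The task is therefore to find a set of non-members that is cofinal among them, and whose non-total limits are again non-members.

### 3.1 Necessary Conditions

For $S\subseteq\mathcal H$, let $G=\{Y\mid(Y,Y)\in S\}$. For $x=(X,Y)$ and an atom $a$, let $x+a=(X\cup(Y\cap\{a\}),Y)$.

**Definition 2.** An HT-interpretation $x=(X,Y)$ is *$a$-critical* for $S$ if

- $Y\in G$, $x\notin S$ and $a\in Y\setminus X$; and
- $a\in A^-$ or $x+a\in S$.

The set of $a$-critical interpretations is denoted by $\mathit{Cr}_a$.

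For uniform equivalence, $x$ is $a$-critical when the single fact $a$ makes the difference between $Y$ being an answer set and not being one.

**Definition 3.** A set $S\subseteq\mathcal H$ is *admissible* if the following hold.

- **(R1)** If $x\in S$ and $x\preceq z$, then $z\in S$.
- **(R2)** $S$ is $G_\delta$.
- **(R3)** $\overline{\mathit{Cr}_a}\cap S=\emptyset$ for every atom $a$.
- **(R4)** For every finite $F\subseteq\mathcal L\setminus A^+$, the set $D_F=\{Y\in\overline G\setminus G\mid Y\setminus A^+=F\}$ is closed. Moreover, $D_\emptyset=\emptyset$.

Note that by (R1), $(X,Y)\in S$ implies $Y\in G$.

**Lemma 2.** Let $S=S(\Gamma)$ and $(X,Y)\in\overline{\mathit{Cr}_a}$. Then $\Gamma$ has an HT-model $(Z,Y)$ with $a\in Y\setminus Z$, $X_+\subseteq Z_+$ and $Z_-\subseteq X_-$.

*Proof.* The interpretations $(X,Y)$ for which such a model exists form a projection of a compact set, hence a closed set. So we may assume that $x=(X,Y)$ is itself $a$-critical.

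Since $Y\in G$ and $x\notin S$, there is a non-total model $z=(Z,Y)\succeq x$. Clause (a) of Definition 1 would give $z\succeq(Y,Y)$, contrary to $Y\in G$. So clause (b) holds. If $a\in A^-$, then $a\notin X$ yields $a\notin Z$. Otherwise $x+a\in S$. In that case $a\in Z$ would give $z\succeq x+a$, which is impossible. ∎

**Proposition 1.** Every realizable set is admissible.

*Proof.* Let $S=S(\Gamma)$. Condition (R1) follows from transitivity of $\preceq$, and (R3) from Lemma 2.

For (R2), the interpretations whose there-part violates $\Gamma$ form an open set, hence a countable union of closed sets. For each atom $a$, the interpretations lying $\preceq$-below a model $(Z,Y)$ with $a\in Y\setminus Z$ form a closed set, by compactness. The complement of $S$ is the union of all these sets.

For (R4), every $Y\in\overline G$ is a classical model of $\Gamma$. If moreover $Y\setminus A^+=F$, then $Y\notin G$ iff $(Y\setminus F',Y)\models\Gamma$ for some nonempty $F'\subseteq F$. This is a finite disjunction of closed conditions, and it is empty if $F=\emptyset$. ∎

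### 3.2 Characterizing Realizability

To prove the converse, we let the theory derive the atoms one after another, with the $n$-th step permitted on an open set $W_n$. All steps should succeed exactly for the inputs in $S$.

Writing $S$ as an intersection of open sets and testing one of them in each step is not enough. Derived atoms overwrite the input, so later tests cannot tell them from facts. The next lemma lets each step examine all inputs that could have led to the current state.

**Lemma 3.** Let $S\subseteq\mathcal H$ be $G_\delta$. For $n\ge0$, let $f_n\colon\mathcal H\to\mathcal H$ be continuous and let $O_n\supseteq S$ be open, such that
$$x\in O_n\text{ and }f_n(x)\in S\quad\text{imply}\quad x\in S.\tag{2}$$
Let $\pi_0$ be the identity and $\pi_{n+1}=f_n\circ\pi_n$. Then there are open sets $W_n$ with $S\subseteq W_n\subseteq O_n$ such that every $x\notin S$ satisfies $\pi_n(x)\notin W_n$ for some $n$.

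*Proof.* Write $S=\bigcap_mV_m$ with $V_m$ open and decreasing. Write $O_n=\bigcup_mO_{n,m}$ with $O_{n,m}$ clopen and increasing in $m$. The set
$$Q_{n,m}=\{x\notin V_m\mid \pi_j(x)\in O_{j,m}\text{ for all }j<n\}$$
is compact. If $x\in Q_{n,m}$, then $x\notin S$, and (2) gives $\pi_j(x)\notin S$ for all $j\le n$ by induction. Hence $\pi_n[Q_{n,m}]$ is compact and disjoint from $S$. Therefore
$$W_n=\bigcup_{m\ge n}\bigl(O_{n,m}\setminus\pi_n[Q_{n,m}]\bigr)$$
is open, and $S\subseteq W_n\subseteq O_n$.

Suppose that $\pi_n(x)\in W_n$ for all $n$, and choose $m_n\ge n$ with $\pi_n(x)\in O_{n,m_n}\setminus\pi_n[Q_{n,m_n}]$. The sequence $(m_n)$ is unbounded, so there are infinitely many $n$ such that $m_n>m_j$ for all $j<n$. For any such $n$,
$$\pi_j(x)\in O_{j,m_j}\subseteq O_{j,m_n}\quad\text{for all } j<n.$$
But $x\notin Q_{n,m_n}$ by the choice of $m_n$. It follows that $x\in V_{m_n}$. Thus $x\in V_m$ for arbitrarily large $m$, and $x\in S$. ∎

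**Theorem 1.** Let $\mathcal L$ be countably infinite and $A^+,A^-\subseteq\mathcal L$. A set of HT-interpretations is realized by a theory over $\mathcal L$ iff it is admissible.

*Proof.* The only-if direction is Proposition 1. For the if direction, let $S$ be admissible. Put
$$f_n(x)=\begin{cases}x+a_n&\text{if }a_n\notin A^-,\\ x&\text{if }a_n\in A^-,\end{cases}\qquad\quad O_n=\mathcal H\setminus\overline{\mathit{Cr}_{a_n}}.$$
Then $x\preceq f_n(x)$, and $S\subseteq O_n$ by (R3). If $x\notin S$ and $f_n(x)\in S$, then $x$ is $a_n$-critical, so (2) holds. Let $\pi_n$ and $W_n$ be as in Lemma 3.

*The models.* Call $(Z,Y)$ *$n$-total* if $Y\cap\mathcal L_n\subseteq Z$. Define
$$B_n=\overline{\{(Z,Y)\notin W_n\mid Y\in G\text{ and }(Z,Y)\text{ is $n$-total}\}}.$$
By (R2), $G$ is $G_\delta$, so $\overline G\setminus G$ is an increasing union of closed sets $K_n$. If $a_n\in A^+$, put $N_n=\emptyset$. Otherwise put
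$$N_n=\Bigl\{(Y\setminus\{a_n\},Y)\ \Big|\ a_n\in Y\text{ and }Y\in K_n\cup\bigcup_{F\subseteq\mathcal L_{n+1}\setminus A^+}D_F\Bigr\}.$$
This set is closed by (R4).

All members of $B_n\cup N_n$ are $n$-total and have their there-part in $\overline G$. None belongs to $S$: the set $B_n$ avoids $W_n\supseteq S$, and the there-parts in $N_n$ are not in $G$. Let
$$M=\{(Y,Y)\mid Y\in\overline G\}\cup\bigcup_n(B_n\cup N_n).$$
Consider a convergent sequence in $M$. Either infinitely many of its terms lie in one of the displayed closed sets, or its limit is $n$-total for every $n$. In the latter case the limit is total, with there-part in $\overline G$. So $M$ is closed, and by Lemma 1 it is the set of HT-models of a theory $\Gamma$.

*The inclusion $S\subseteq S(\Gamma)$.* Let $x=(X,Y)\in S$. Then $Y\in G$, so $Y\models\Gamma$. Every $z\succeq x$ lies in $S$ by (R1), and hence is not a non-total member of $M$.

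*The inclusion $S(\Gamma)\subseteq S$.* Let $x=(X,Y)\notin S$. If $Y\notin\overline G$, then $Y\not\models\Gamma$ and we are done. In the two remaining cases we find a non-total $z\in M$ with $z\succeq x$.

Suppose first that $Y\in\overline G\setminus G$. By (R4), $Y\setminus A^+$ is nonempty. If it is finite, let $a_n$ be its element of largest index. If it is infinite, choose $a_n$ in it with $n$ so large that $Y\in K_n$. In both cases $z=(Y\setminus\{a_n\},Y)$ lies in $N_n$, and $z\succeq x$ by clause (a).

Suppose now that $Y\in G$. Take the least $n$ such that $z=\pi_n(x)\notin W_n$. Then $z\succeq x$, and $z$ is non-total because $(Y,Y)\in S\subseteq W_n$. For $j<n$ we have $\pi_j(x)\in W_j\subseteq O_j$, so (2) gives $\pi_j(x)\notin S$ by induction.

It remains to see that $z$ is $n$-total, for then $z\in B_n$. Let $j<n$ and $a_j\in Y$. If $a_j\notin A^-$, then $f_j$ puts $a_j$ into the here-part. If $a_j\in A^-$, then $a_j$ is already in the here-part of $\pi_j(x)$. Otherwise $\pi_j(x)$ would be $a_j$-critical, contrary to $\pi_j(x)\in O_j$. ∎

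### 3.3 Uniform Equivalence

In this subsection and the next, $A^+=\mathcal L$ and $A^-=\emptyset$. Condition (R4) then says that $G$ is closed, and Theorem 1 reads as follows.

**Corollary 1.** A set $S\subseteq\mathcal H$ equals $C_u(\Gamma)$ for some theory $\Gamma$ iff

1. $(X,Y)\in S$ and $X\subseteq Z\subseteq Y$ imply $(Z,Y)\in S$;
2. $S$ is $G_\delta$;
3. for every $x\in S$ and every atom $a$ there is an $n$ such that, for all $z$ agreeing with $x$ on $\mathcal L_n$, $z+a\in S$ implies $z\in S$; and
4. $\{Y\mid(Y,Y)\in S\}$ is closed.

**Example 2.** Each of Conditions 2–4 can fail alone.

- If $\mathcal G$ consists of the cofinite sets, then $S_{\mathcal G}$ violates only Condition 2, by the Baire category theorem.
- If $\mathcal G$ consists of the sets that are infinite or contain $a_0$, then $S_{\mathcal G}$ violates only Condition 3. The finite sets without $a_0$ are $a_0$-critical, and they accumulate at $\mathcal L\setminus\{a_0\}\in\mathcal G$.
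- The set $\{(X,Y)\mid Y\ne\emptyset\}$ violates only Condition 4.

We can now say how much UE-models miss. Call $S$ *invariant* if membership of $(X,Y)$ is unaffected by finite changes of $X$ within $Y$.

**Corollary 2.** The sets $C_u(\Gamma)$, for theories $\Gamma$ without maximal non-total HT-models, are exactly the invariant sets satisfying Conditions 1, 2 and 4.

*Proof.* Under Condition 1, invariance means that there are no critical interpretations, and it implies Condition 3. So it suffices to show that $\Gamma$ has a maximal non-total model iff $C_u(\Gamma)$ has a critical interpretation.

A maximal non-total model $(X,Y)$ is $a$-critical for every $a\in Y\setminus X$. Conversely, let $x$ be $a$-critical. The non-total models above $x$ are exactly the models above $x$ whose here-part omits $a$. They form a nonempty closed set, which therefore contains the union of each of its nonempty chains. By Zorn's lemma it has a maximal element. ∎

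For instance, one theory has the answer set $\mathcal L$ exactly when the added facts $X$ satisfy $\sum_{a_i\in X}1/(i+1)=\infty$. Another has it exactly when the indices in $X$ contain arbitrarily long arithmetic progressions. Both can be chosen with $(\mathcal L,\mathcal L)$ as their only UE-model.

Countability cannot be dropped. Over an uncountable signature, the family $\mathcal G$ of infinite sets is still upward closed, invariant and $G_\delta$, but $S_{\mathcal G}$ is not realizable. Suppose that $\Gamma$ realizes it, and let $\mathit{cl}(X)$ be the intersection of all $Z\supseteq X$ with $(Z,\mathcal L)\models\Gamma$. Every finite set is contained in the here-part of a non-total model, and such here-parts are finite. So $\mathit{cl}(F)$ is finite for finite $F$. By compactness, $\mathit{cl}(X)$ is the union of the sets $\mathit{cl}(F)$ for finite $F\subseteq X$. It is thus countable for countably infinite $X$, although it should equal $\mathcal L$.

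### 3.4 Auxiliary Atoms

Let $\Gamma$ be a theory over $\mathcal L\cup V$, where $V$ is a finite set of new atoms. Its *visible behaviour* is the set of all $(X,Y)\in\mathcal H$ such that $Y\cup W$ is an answer set of $\Gamma\cup X$ for some $W\subseteq V$.

Over a finite signature, the visible behaviour can always be realized without $V$. This is forgetting under uniform persistence (Gonçalves et al. 2019). Over $\mathcal L$, Condition 3 turns auxiliary atoms into a resource that can be counted.

**Theorem 2.** For every $n\ge1$ there is a family $\mathcal G$ such that $S_{\mathcal G}$ is the visible behaviour of a theory with $k$ auxiliary atoms iff $2^k\ge n$.

*Proof.* Partition $\mathcal L$ into $C=\{c_0,\dots,c_{n-1}\}$ and infinite sets $I_0,\dots,I_{n-1}$. Put
$$\mathcal G_i=\{X\mid c_i\in X\text{ and }X\cap I_j\text{ is infinite for all }j<i\},\qquad\mathcal G=\bigcup_{i<n}\mathcal G_i.$$

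For the if direction, each $\mathcal G_i$ is upward closed and $G_\delta$. Its critical sets omit $c_i$, and so do their limits. By Corollary 1, some theory $\Gamma_i$ realizes $S_{\mathcal G_i}$. Let $W\mapsto i(W)$ map the subsets of $V$ onto $\{0,\dots,n-1\}$. Let $\chi_W$ be the conjunction of the atoms in $W$ and the negations of those in $V\setminus W$. Take the formulas $v\vee\neg v$ for $v\in V$, and $\chi_W\to\phi$ for $W\subseteq V$ and $\phi\in\Gamma_{i(W)}$. Their HT-models are the pairs $(Z\cup W,Y\cup W)$ with $(Z,Y)\models\Gamma_{i(W)}$. So their visible behaviour is $S_{\mathcal G}$.

For the only-if direction, let $\Gamma$ have visible behaviour $S_{\mathcal G}$. Let $\mathcal K_W$ be the family of all $X\subseteq\mathcal L$ such that $\mathcal L\cup W$ is an answer set of $\Gamma\cup X$. These families are upward closed, and their union is $\mathcal G$.

If $X\in\mathcal K_W$, compactness gives a finite $F\subseteq X$ such that every model $(Z,\mathcal L\cup W)$ of $\Gamma$ with $F\subseteq Z$ has $C\subseteq Z$. Consequently,
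$$F\subseteq X'\text{ and }X'\cup C\in\mathcal K_W\quad\text{imply}\quad X'\in\mathcal K_W.\tag{3}$$
For $i=n-1,\dots,0$ in turn, put
$$X_i=\{c_i\}\cup\bigcup_{j<i}I_j\cup\bigcup_{l>i}F_l\ \in\ \mathcal G_i.$$
Choose $W_i$ with $X_i\in\mathcal K_{W_i}$, and a finite $F_i\subseteq X_i$ satisfying (3) for $W_i$. By induction, $X_i$ contains no $c_j$ with $j<i$.

The set $X'=X_i\setminus\{c_i\}$ contains no $c_j$ with $j\le i$, and it meets $I_i$ in a finite set. Hence $X'\notin\mathcal G$. Suppose that $W_i=W_l$ for some $l>i$. Then $F_l\subseteq X'$ and $X'\cup C\supseteq X_i\in\mathcal K_{W_l}$, so (3) gives $X'\in\mathcal K_{W_l}\subseteq\mathcal G$, a contradiction. Thus the $n$ sets $W_i$ are distinct, and $2^k\ge n$. ∎

## 4 Realizability by Logic Programs

Property (1) lets the models of a program propagate to larger there-parts. This imposes one more condition.

- **(R5)** Let $(Z,Y')$ be total with $Y'\in\overline G$, or let it lie in $\overline{\mathit{Cr}_a}$ for some $a\in A^-$. Then $S$ has no non-total member $(Z,Y)$ with $Y'\subseteq Y$.

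We assume $A^-\subseteq A^+$. This covers answer-set, uniform and strong equivalence, as well as relativized uniform and relativized strong equivalence.

**Theorem 3.** Let $\mathcal L$ be countably infinite and $A^-\subseteq A^+\subseteq\mathcal L$. A set $S$ is realized by a disjunctive program over $\mathcal L$ iff it is admissible and satisfies (R5). If $A^-=\emptyset$, the program can be chosen normal.

*Proof.* For the only-if direction, let $S=S(\Pi)$. Suppose that $(Z,Y')$ is as in (R5), that $Y'\subseteq Y$, and that $(Z,Y)\in S$ is non-total. If $Z=Y'\in\overline G$, then $(Z,Y')\models\Pi$, so $(Z,Y)\models\Pi$ by (1). This contradicts $(Z,Y)\in S$. Otherwise, Lemma 2 and (1) yield a non-total model $(Z',Y)\succeq(Z,Y)$, again a contradiction.

For the if direction, take $M$ and $\Gamma$ from the proof of Theorem 1. We first show:
$$\text{if }(Z,Y')\in M,\ Y'\subseteq Y\text{ and }(Z,Y)\in S,\text{ then }Z=Y.\tag{4}$$

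Suppose that $Y'_-\subseteq Z$. Then $(Z,Y)\preceq(Y',Y)$, so $(Y',Y)\in S$, and (R5) gives $Y'=Y$. Now $(Z,Y)$ lies in $M\cap S$, and is therefore total.

Otherwise, pick $a\in Y'_-\setminus Z$. Since $a\in A^+$, the pair $(Z,Y')$ lies in no $N_n$, so it lies in some $B_n$. It is thus the limit of a sequence of non-members of $S$ with there-parts in $G$. All but finitely many of them have $a$ in the there-part but not in the here-part, and so are $a$-critical. Hence (R5) applies, and (4) follows.

Let $\Pi$ consist of all disjunctive rules that hold throughout $M$, or of all such normal rules if $A^-=\emptyset$. Every $Y\notin\overline G$ violates a constraint in $\Pi$, because $\overline G$ is closed. So $\Pi$ has the same classical models as $\Gamma$ and at least the same HT-models. This gives $S(\Pi)\subseteq S$.

For the converse, by (R1) it suffices to show that every non-total $(X,Y)\in S$ violates a rule of $\Pi$. Fix $a\in Y\setminus X$, and let $r_n$ be the rule with

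- head atoms $a$ and those in $(Y\setminus X)\cap A^-\cap\mathcal L_n$,
- positive body $X\cap\mathcal L_n$, and
- negative body $\mathcal L_n\setminus Y$.

It is normal if $A^-=\emptyset$, and $(X,Y)$ violates it.

Suppose that no $r_n$ belongs to $\Pi$. Then each $r_n$ is violated by some $(Z_n,Y_n)\in M$. If $Y_n$ violates $r_n$ classically, replace $Z_n$ by $Y_n$. Now $Z_n$ contains the positive body and avoids the head, while $Y_n$ avoids the negative body. A subsequence converges to some $(Z,Y')\in M$ with
$$X\subseteq Z\subseteq Y'\subseteq Y,\qquad a\notin Z,\qquad Z_-\subseteq X_-.$$
Then $(X,Y)\preceq(Z,Y)$, so $(Z,Y)$ is a non-total member of $S$. This contradicts (4). ∎

In particular, every countable disjunctive program is uniformly equivalent to a normal one over the same signature. For finite programs this is due to Eiter et al. (2004).

Under uniform equivalence, (R5) holds trivially for the sets $S_{\mathcal G}$. So the two theories described after Corollary 2 can be taken to be normal programs. We also obtain a statement that does not mention ASP.

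**Corollary 3.** A family $\mathcal G$ of subsets of a countably infinite set is the family of generating sets of some algebra with finitary operations iff

- it is nonempty, upward closed and $G_\delta$; and
- for every element $a$, every $X\in\mathcal G$ has a neighbourhood in which $Z\cup\{a\}\in\mathcal G$ implies $Z\in\mathcal G$.

*Proof.* Identify the set with $\mathcal L$. Given an algebra, take the rules $f(b_1,\dots,b_m)\leftarrow b_1,\dots,b_m$ for its operations $f$, and the constraints $\leftarrow\neg a$ for all $a$. They realize $S_{\mathcal G}$, so Corollary 1 gives the conditions.

Conversely, the conditions and Theorem 3 give a normal program realizing $S_{\mathcal G}$. Then $X\in\mathcal G$ iff its negation-free rules derive all atoms from $X$. None of these rules is a constraint, since $\mathcal L$ is a model. Turn each such rule $a\leftarrow b_1,\dots,b_m$ into an operation that maps $(b_1,\dots,b_m)$ to $a$ and every other tuple to its first entry. For $m=0$, take the constant $a$. ∎

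## 5 Non-ground Logic Programs

Fink (2010) states that grounding a finite function-free program cannot produce the phenomenon of Example 1. We show that a single such program produces it in all the forms $S_{\mathcal G}$ permitted by Corollary 2.

Our programs contain no constants, so their quantified HT-models over a universe are simply the HT-models of their grounding over that universe. Let $\Delta$ consist of the constraints
$$\begin{array}{ll}
\leftarrow l(x,x), & \leftarrow l(x,y),\,l(y,z),\,\neg l(x,z),\\
\leftarrow g(x,y,z),\,\neg l(x,y), & \leftarrow g(x,y,z),\,\neg l(x,z),\\
\leftarrow l(x,y),\,\neg p(x), & \leftarrow l(x,y),\,\neg p(y).
\end{array}$$
They say that $l$ is a strict partial order, that $g(x,y,z)$ places $y$ and $z$ above $x$, and that $p$ holds of all elements related by $l$. Define three safe normal programs:
$$\begin{aligned}
\Pi_0&=\Delta\cup\{p(x)\leftarrow g(x,y,z)\},\\
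\Pi_1&=\Delta\cup\{p(x)\leftarrow g(x,y,z),\,p(y),\,p(z)\},\\
\Pi_2&=\Delta\cup\{p(x)\leftarrow g(x,y,z),\,p(u)\}.
\end{aligned}$$
We write $p(X)$ for $\{p(s)\mid s\in X\}$.

**Theorem 4.**

1. $\Pi_0$ and $\Pi_1$ have the same UE-models over every universe.
2. Let $\mathcal G$ be a nonempty, upward closed $G_\delta$ family of infinite subsets of $\mathbb N$ that is invariant under finite changes. There is a countable set $F$ of ground facts such that, for every $X\subseteq\mathbb N$, the program $\Pi_0\cup F\cup p(X)$ has an answer set, whereas $\Pi_1\cup F\cup p(X)$ has one iff $X\in\mathcal G$.
3. $\Pi_0$ and $\Pi_2$ have the same UE-models over every finite universe, but not over a countably infinite one.

*Proof.* All three programs have the classical models of $\Delta$. A pair $(J,K)$ is an HT-model of $\Pi_i$ iff $K\models\Delta$ and $J$ is closed under the rule for $p$.

Call an atom of $K$ *supported* if it has the form $p(b)$ and $K$ contains some $g(b,c,d)$. If $\alpha\in K$ is not supported, then $(K\setminus\{\alpha\},K)$ is a UE-model of all three programs. Any other maximal non-total model $(J,K)$ must be *exceptional*, meaning that $K\setminus J$ consists of supported atoms only. Clearly $\Pi_0$ has no exceptional non-total model.

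(1) Let $(J,K)$ be an exceptional non-total model of $\Pi_1$, with $K\setminus J=p(U)$. Whenever $e\in U$ and $g(e,c,d)\in K$, one of $c,d$ lies in $U$, and both are above $e$. Fix $b\in U$ and put $U'=\{e\in U\mid l(b,e)\in K\}$. This set is nonempty because $p(b)$ is supported, and it omits $b$. By transitivity of $l$, the set $K\setminus p(U')$ is closed under the rule. So $(J,K)$ is not maximal.

(2) Write the complement of $\mathcal G$ as an increasing union of closed sets. Their downward closures are closed by compactness, and still avoid $\mathcal G$. Hence $\mathcal G=\bigcap_iV_i$, with $V_i$ open, upward closed and decreasing.

If $X\in\mathcal G$, then $X\setminus\{0,\dots,i\}$ is an infinite member of $V_i$, by invariance. As $V_i$ is open, we obtain:
$$\text{there is a nonempty finite }B\subseteq X\text{ with }\min B>i\text{ and }B\in V_i.\tag{5}$$

Let the universe $\mathcal U$ consist of $\mathbb N$ and a constant $e_B$ for each nonempty finite $B\subseteq\mathbb N$. Put $\rho(i)=2i+1$ and $\rho(e_B)=2\min B$. Let $F$ consist of the facts

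- $l(s,t)$, whenever $\rho(s)<\rho(t)$;
- $g(e_{\{i\}},i,i)$, for $i\in\mathbb N$;
- $g(e_B,\min B,e_{B\setminus\{\min B\}})$, for $|B|\ge2$;
- $g(i,e_B,e_B)$, whenever $\min B>i$ and $B\in V_i$.

Then $K=F\cup p(\mathcal U)$ satisfies $\Delta$, and no smaller set containing $F$ does. So $\Pi_i\cup F\cup p(X)$ has an answer set iff its rule derives all of $p(\mathcal U)$. For $\Pi_0$ this is always so, by (5) applied to $\mathbb N\in\mathcal G$.

Under $\Pi_1$, the atom $p(e_B)$ is derived once all of $p(B)$ is. If $X\in\mathcal G$, then (5) shows that every $p(i)$ is derived, and hence all of $p(\mathcal U)$.

If $X\notin\mathcal G$, choose $m$ with $X\notin V_m$, and put $X'=X\cup\{0,\dots,m-1\}$. The set
$$F\cup p(X')\cup\{p(e_B)\mid B\subseteq X'\}$$
is closed under the rule. Indeed, a fact $g(i,e_B,e_B)$ with $i\ge m$ and $B\subseteq X'$ would give $B\subseteq X$ and $B\in V_i\subseteq V_m$, hence $X\in V_m$. By invariance $X'\notin\mathcal G$, so $X'\neq\mathbb N$, and not all of $p(\mathcal U)$ is derived.

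(3) In an exceptional non-total model $(J,K)$ of $\Pi_2$, the set $J$ contains no $p$-atom. So $K$ has a $p$-atom, and all its $p$-atoms are supported. This yields an infinite ascending $l$-chain, which is impossible over a finite universe. On the other hand, take $F$ and $K$ from (2), with $\mathcal G$ the family of infinite sets. Then $(F,K)$ is a maximal non-total model of $\Pi_2$, and it is not a model of $\Pi_0$. ∎

Theorem 10 of (Fink 2010) asserts that two finite programs are uniformly equivalent under Herbrand semantics iff they have the same UE-models over all universes, including infinite ones. The added programs are assumed there to be finite.

**Corollary 4.** If additions are finite, the only-if direction of that assertion is false. If infinite additions are allowed, its if direction is false.

*Proof.* A finite addition gives a finite Herbrand universe. Over it, the groundings of $\Pi_0$ and $\Pi_2$ are finite and have the same UE-models, so they are uniformly equivalent (Eiter et al. 2007). Yet their UE-models differ over an infinite universe. For infinite additions, take $\Pi_0$ and $\Pi_1$, with $X=\emptyset$ in Theorem 4(2). ∎

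The gap in the published proof is its appeal to Theorem 9 of the same article, whose proof turns all elements of a possibly infinite universe into constants. The if direction for finite additions is unaffected, as are the propositional results we have used.

## 6 Conclusion

Cabalar and Ferraris (2007) determined the sets of all countermodels of theories over a finite signature. Eiter et al. (2013) characterized the sets of HT-models and UE-models of several classes of finite programs. Property (1), which underlies (R5), is their completeness condition.

For infinite programs, the earlier realizability results known to us concern answer sets without additions. Marek et al. (1992) related the stable models of recursive programs to paths through recursive trees, and Ferry (1995) characterized the families of stable models topologically. The case $A^+=A^-=\emptyset$ of Theorem 3 is a result of that kind, and we claim no novelty for it. Critical interpretations do not occur in that case. They appear once atoms can be both supplied and derived, and Lemma 3 is what handles them.

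Our results identify the equivalence classes of countable propositional theories, for every notion of hyperequivalence in Fink's framework, with the admissible sets. They also show that his countermodels are needed for finite non-ground programs as soon as infinite sets of facts are admitted.

Several cases remain open. We have no characterization for disjunctive programs when $A^-\not\subseteq A^+$, or for normal programs when $A^-\ne\emptyset$. Uncountable signatures need further conditions, as Section 3.3 shows. For first-order theories, Lemma 1 is no longer available, because existential quantifiers give sets of models that are not closed.
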